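# De-anonymizing Networks of Small Codegree: Quantification with a Near-Optimal Worst-Case Number of Seeds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji et al. (NDSS 2015) quantified the de-anonymizability of a social network that follows no particular random model. Their seed condition needs on the order of $(n/d)\ln n$ random seeds, where $n$ is the number of users and $d$ is the minimum degree. We show that far fewer seeds suffice when any two users have at most $c$ common neighbors. Suppose that the edge sampling rate is fixed, $c$ is at most a small constant times $d$, and $d$ is at least a large constant times $\ln n\ln^2 d$. Then a polynomial-time attack de-anonymizes every user, with high probability, from $O((nc/d^2)\ln n\ln^2 d)$ random seeds. The underlying network is deterministic, and no expansion or degree regularity is assumed. We also construct networks on which every attack needs $\Omega(nc/d^2)$ seeds, so the bound is optimal in the worst case up to logarithmic factors. The method extends to partial de-anonymization, to adversarial edge changes made independently of the seeds, and to networks with few short non-backtracking walks between any two users.**

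## I. Introduction

Social networks are often released with the user names removed and the ties kept. An adversary who holds a second network on the same people, and who knows the identities of a few *seed* users, can try to restore the other names from structure alone [2]. A data owner therefore needs to know how many seeds make this possible.

Most answers assume a random network model. Ji, Li, Gong, Mittal and Beyah [1] posed the question for an arbitrary underlying graph $G$, from which the two networks are obtained by sampling edges at rate $s$. Their main results [1, Theorems 9 and 10] give two alternative conditions. The seed condition requires $\Lambda\ge 8n\ln n/(s^3d)$ seeds to reach users of degree $d$. The other condition concerns exhaustive minimization of the edge difference, and it comes with no efficient algorithm.

With fewer than $n/d$ seeds, a typical user of degree $d$ has no seed neighbor. Known attacks pass this barrier by exploiting the randomness of $G$. We pass it using only a bound $c$ on the *codegree*, the largest number of common neighbors of two users.

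**Contributions:** Below, $C$ denotes a sufficiently large constant.

(i) Let $G$ be any graph with minimum degree at least $d$ and codegree at most $c$, where $1\le c\le d/C$ and $s^2d\ge C\ln n\ln^2d$. We give a polynomial-time attack that achieves perfect de-anonymization with probability $1-O(1/n)$ whenever
$$\Lambda\ \ge\ C\,\frac{n\ln n}{s^2d}\,\min\Big\{1,\ \frac{c\ln^2d}{s^4d}\Big\}$$
(Theorem 4). Up to a constant, this never exceeds the seed requirement of [1]. For fixed $s$ and $c$, it is smaller by a factor of order $d/\ln^2d$.

(ii) We treat partial de-anonymization, and graphs with few non-backtracking walks of length at most $k$ between any two users (Theorem 5). If $k$ and $s$ are fixed, the minimum degree $d$ is large, and these walk counts are $d^{o(1)}$, then $nd^{-k+o(1)}\ln\Delta$ seeds de-anonymize most users. Here $\Delta$ is the maximum degree.

(iii) We prove worst-case lower bounds against attackers who know $G$ and have unlimited time (Theorem 6). For fixed $s$, they match (i) up to logarithmic factors and match the exponent $k$ in (ii).

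(iv) Under the assumptions of (i) and with $s$ fixed, the seedless minimum edge difference attack of [1] can be replaced by one that runs in time $\exp(O((nc/d^2)\ln^4n))$. The loss in success probability is at most $4/n$ (Corollary 1).

## II. Related Work

### A. Quantification of De-anonymizability

The sampling model is due to Pedarsani and Grossglauser [3]. For Erdős–Rényi (ER) graphs, the information-theoretic limits are now largely known [4][5][6]. Rácz and Sridhar [7] gave sufficient conditions for inhomogeneous random graphs. Vassaux [8] gave a criterion for general graph pairs in terms of their self-overlap. These estimators use no seeds and are not known to be efficient.

The closest work to ours is [1]. Its seed condition cannot be valid without a hypothesis on shared neighbors. Take a disjoint union of copies of $K_{d,d}$ with $\ln n\ll d\ll n$, $s=1$ and $\Lambda=n/2$. The condition of [1, Theorem 7] holds, yet two non-seed users on the same side of a copy are interchangeable. Our codegree bound supplies such a hypothesis. We use no result of [1].

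### B. Efficient Attacks on Random Networks

Seeded attacks have been analyzed for ER graphs [9][11], preferential attachment graphs [10], power-law graphs [12] and block models [13]. Mossel and Xu [11] compare the seeds found in large neighborhoods, and our warm-up Theorem 1 is a deterministic version of that idea. For ER graphs, seedless polynomial-time algorithms are known in wide regimes [14][15]. We do not improve on them in that model.

Huang, Jiao, Li and Li [16], building on Ding and Li [15], match dense random geometric graphs by counting paths whose vertices are joined to seeds. Our statistic has the same shape. They attach one seed to each internal path vertex and center the edge variables, so that false scores cancel under the random model. A deterministic graph offers no such cancellation. We keep all terms nonnegative and vary the number of seeds along the path, so that its average is a prescribed non-integer. Tuning the density of a pattern to that of the host graph also underlies the subgraph method of Barak et al. [17].

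### C. Deterministic Graphs

Percolation attacks are related to contagious sets. For graphs with no 4-cycle, Coja-Oghlan, Feige, Krivelevich and Reichman [18] found adaptively chosen contagious sets of size $O(n/d^{7/4})$ at threshold two. They came within a logarithm of $n/d^2$ under further girth or expansion assumptions. At codegree $c$, the threshold that rules out errors is $c+1$, and the corresponding scale in [18] is $n/d^{1+1/c}$.

For exactly isomorphic strongly regular graphs, Babai, Chen, Sun, Teng and Wilmes [19] used the degree and codegree parameters to bound the number of vertices that must be individualized. The idea of growing vertex sets and cutting them with random neighborhoods appears in that literature; see also [20]. Those results need exact regularity and noiseless graphs.

To our knowledge, no earlier result attains the scale $nc/d^2$ for all graphs of minimum degree $d$ and small codegree $c$.

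## III. System Model, Assumptions, and Definitions

**Data Model.** The anonymized graph $G^a$ and the auxiliary graph $G^u$ are simple graphs on a set $V$ of $n\ge2$ users, with neighborhoods $N^a_x$ and $N^u_x$. The attacker sees $G^u$ and a copy of $G^a$ with uniformly permuted labels. In the analysis we name users so that the correct mapping $\sigma_0$ is the identity.

**Graph Sampling.** In Sections V and VI, $G^a$ and $G^u$ are independent samples of a fixed graph $G$. Each sample keeps each edge independently with probability $s\in(0,1]$. Section IV makes no sampling assumption.

**Seeds.** The attacker knows $\sigma_0$ on a uniformly random set $S\subseteq V$ of size $\Lambda$, which is independent of the graphs. A *$q$-random set* contains each user independently with probability $q$.

**De-anonymization.** An attack outputs a set of pairs. User $x$ is *de-anonymized* if $(x,x)$ is output and no other output pair has first entry $x$. De-anonymization is *perfect* if this holds for all users. The *edge difference* of a bijection is the number of user pairs whose adjacency it fails to preserve.

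**Sparsity.** A walk $(x_0,\dots,x_\ell)$ is *non-backtracking* (NB) if $x_{i+1}\ne x_{i-1}$ for all $0<i<\ell$. Let $k\ge2$ and $1\le b\le c$. A graph is *$(k,b,c)$-sparse* if, for any two vertices $x,y$ (possibly equal), the number of NB walks of length $\ell$ from $x$ to $y$ is at most $c$ for each $1\le\ell\le k$, and at most $b$ for $\ell=k-1$. Thus $(2,1,c)$-sparse means codegree at most $c$. We write $h=k-1$ throughout. The main case is $k=2$ and $h=b=1$.

## IV. Quantification for a Fixed Pair of Graphs

In this section only the seeds and the attacker's coins are random. The attack takes parameters $k,b,c$, $d>0$, $\rho\in(0,1]$ and $\eta\ge1$. Define
$$\omega(x)=\frac1{\max\{d,\ \rho|N^a_x|\}},\qquad \beta=\frac{hc}{\rho^{h-1}d}.$$
A walk $(x_0,\dots,x_\ell)$ in $G^a$ has *weight* $\prod_{i<\ell}\omega(x_i)$. A *leg* is an NB walk of length $h$. We use three counts:

- $F(x,w)$ is the total weight of the legs from $x$ to $w$ in $G^a$.
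- $W(y,w)$ is the number of legs from $y$ to $w$ in $G^u$.
- $W(y,w\,|\,p)$ is the number of those legs whose first step does not go to $p$.

Put $\psi(x,y)=\sum_wF(x,w)W(y,w)$, and define $\psi(x,y\,|\,p)\le\psi(x,y)$ in the same way from $W(y,w\,|\,p)$. The section has two standing assumptions.

**(A1)** $G^a\cup G^u$ is $(k,b,c)$-sparse, and $\beta\le1/20$. In particular, $d\ge20c$.

**(A2)** Every $x$ satisfies $\omega(x)|N^a_x\cap N^u_x|\le\eta$ and $\psi(x,x)\le\eta$.

A *core* is a nonempty subgraph $H$ of $G^a\cap G^u$ in which every vertex $x$ has $\deg_H(x)\ge1+1/\omega(x)$. A random score $Z(x,y)$ is *separating* if
$$\Pr\big(Z(x,y)\ge\tfrac12\big)\le\tfrac1{10}\ \text{ for all }x\ne y,\qquad \Pr\big(Z(x,x)<\tfrac12\big)\le\tfrac1{10}\ \text{ for all }x\text{ in a core}.$$

### A. Direct Seed based Quantification

We begin with the basic estimates. All proofs are given in the Appendix.

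**Lemma 1.** *Under (A1):*

*(i) $\psi(x,y)\le\beta$ for $x\ne y$;*

*(ii) $\sum_{y\in N^u_p}\psi(x,y\,|\,p)\le c\rho^{-h}$ for all $x$ and $p$;*

*(iii) (A2) holds with $\eta=b\rho^{-h}$.*

As a warm-up, we compare the seeds that two users reach by a single leg.

**Theorem 1.** *Suppose that $q_1=50b/d^h\le1$, and let $S_1$ be a $q_1$-random set. Then the direct score $q_1^{-1}\sum_{w\in S_1}F(x,w)W(y,w)$ is separating.*

For $k=2$ this uses a seed density of order $1/d$, the same scale as [1]. We next gain a further factor of about $\beta$.

### B. Comb based Quantification: Using the Edges among Non-Seed Users

A *comb* is a walk $x_0,\dots,x_t$, called the *spine*, with $j_i$ legs attached at $x_i$ for each $1\le i\le t$. We count pairs of combs, one in each graph, whose corresponding legs end at the same seeds. Set
$$D=\frac d{\rho^2},\qquad \lambda=1+2\sqrt{\ln D\ln\eta},\qquad J^*=1+\frac{2\ln D}\lambda,$$
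$$\kappa=200J^*\eta^{2J^*},\qquad K=\frac{400e^\lambda}{\rho^2},\qquad z=\kappa\beta .$$
Suppose that $Kz\le1$. The shape of the comb is given by
$$t=\Big\lceil\frac{\ln(1/z)}\lambda\Big\rceil,\quad J=\Big\lceil\frac{t\ln D}{\ln(1/z)}\Big\rceil,\quad \gamma=\frac Jt,\quad j_i=\lfloor\gamma i\rfloor-\lfloor\gamma(i-1)\rfloor .$$
Let $q=Kzb/d^h$, which is at most $1$. Take $J$ independent $q$-random sets $S_{i,m}$, for $1\le i\le t$ and $1\le m\le j_i$. Starting from $Y_t\equiv1$, define
$$Y_{i-1}(x,y)=\omega(x)\sum_{x'\in N^a_x}\ \sum_{y'\in N^u_y}Y_i(x',y')\prod_{m=1}^{j_i}\Big(\frac1q\sum_{w\in S_{i,m}}F(x',w)\,W(y',w\,|\,y)\Big).\tag{1}$$

**Theorem 2.** *If $Kz\le1$, then $J\le J^*$ and the comb score $Y_0$ is separating.*

The shape is chosen for the following reason. False copies of a comb multiply by at most $D$ per spine edge and shrink by $\beta$ per leg. With too few legs there are too many false copies, and with too many legs no true copy has all its ends in seeds. The balance point is $\gamma$ legs per spine edge, which is usually not an integer. The sequence $j_i$ stays within one leg of this balance on every stretch of the spine, so rounding costs at most a factor $1/z$. That cost arises only when two distinct spines merge, and a merge contributes a factor $\beta\ll z$.

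### C. From Scores to an Attack

The attack takes an integer $R\ge1$ and has three steps.

1. Use the comb score if $J^*Kz\le1$, and the direct score otherwise.
2. Draw the random sets for $R$ independent rounds as subsets of a dummy set of size $n$. If their union has more than $\Lambda$ elements, output nothing. Otherwise map the union into $S$ by a uniformly random injection.
3. Output every pair whose score is at least $1/2$ in more than half of the rounds.

Let
$$M=\rho^{-2}\eta^2(\ln D)^2\exp\big(4\sqrt{\ln D\ln\eta}\big).$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume (A1), (A2) and*
$$\Lambda\ge C\,R\,\frac{nb}{d^{h}}\,\min\{1,\beta M\}.$$

*(i) A pair $(x,y)$ with $x\ne y$ is output with probability at most $e^{-R/4}$. It is never output if $x$ and $y$ are at distance more than $2k$ in $G^a\cup G^u$.*

*(ii) If $x$ lies in a core, then $(x,x)$ is output with probability at least $1-2e^{-R/4}$.*

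*The number of arithmetic operations is polynomial in $n$, $k$, $R$ and $\ln D$.*

By Lemma 1(iii), one may always take $\eta=b\rho^{-h}$. Theorem 3 therefore covers adversarial edge deletions and insertions, provided they are independent of the seeds, preserve (A1), and leave a core.

## V. Quantification in the General Sampling Scenario

### A. Perfect De-anonymizability

Under sampling, degrees concentrate. For $k=2$ this lets us take $\eta$ close to $1$, which yields our main theorem.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $G$ have minimum degree at least $d$ and codegree at most $c$, where $1\le c\le d/C$ and $s^2d\ge C\ln n\ln^2d$. Put $c_s=\min\{c,\ s^2c+\ln n\}$. If*
$$\Lambda\ \ge\ C\,\frac{n\ln n}{s^2d}\,\min\Big\{1,\ \frac{c_s\ln^2d}{s^4d}\Big\},\tag{2}$$
*then a polynomial-time attack, given $s$, $c$ and $d$ but not $G$, achieves perfect de-anonymization with probability at least $1-4/n$.*

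For example, fix $s$ and let $d=n^{2/3}$ and $c=O(n^{1/3})$. The seed condition of [1] needs order $n^{1/3}\ln n$ seeds. Theorem 4 needs $O(\ln^3n)$ seeds, for every graph with these parameters.

The standard device of guessing the seeds gives a seedless attack.

**Corollary 1.** *Let $G$ and $s$ satisfy the assumptions of Theorem 4, and let $\Lambda_0$ be the right side of (2), rounded up. There is an attack that uses no seeds, runs in time $n^{\Lambda_0+O(1)}$, and returns $\sigma_0$ with probability at least*
$$\Pr(\sigma_0\text{ is the unique minimizer of the edge difference})-4/n .$$

For fixed $s$ and $c\le(d^2/n)(\ln n)^{O(1)}$, this running time is quasi-polynomial.

### B. Quantification with Tolerated Errors

We now allow users of low degree and any $k\ge2$. The degree requirement no longer involves $n$.

**Theorem 5.** *For every $k\ge2$ and $s\in(0,1]$ there is a constant $C=C(k,s)$ with the following property. Let $0<\epsilon<1/2$ and $\Delta\ge2$. Let $G$ be $(k,b,c)$-sparse with maximum degree at most $\Delta$. Suppose that at most $\epsilon n$ users have degree below $d$, where $d\ge C\max\{c,\ln(1/\epsilon)\}$. If*
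$$\Lambda\ \ge\ \frac{nc}{d^k}\,\exp\big(C\sqrt{\ln d\,\ln(2b)}\big)\,\ln\frac\Delta\epsilon ,$$
*then a polynomial-time attack, given these parameters, de-anonymizes all but at most $15\epsilon n$ users in expectation.*

The exponential factor is $d^{o(1)}$ whenever $b=d^{o(1)}$. If the assumptions hold with $\epsilon=n^{-2}$, then de-anonymization is perfect with probability at least $1-15/n$.

## VI. Worst-Case Optimality

**Theorem 6.** *(i) Let $G$ be a disjoint union of $N\ge4$ copies of one graph, let $\Lambda\le n/2$, and let $s$ be arbitrary. Every attack, even one that knows $G$, fails on at least $n(e^{-4\Lambda/N}-1/N)$ users in expectation. If also $\Lambda\le\frac18N\ln N$, then it is perfect with probability at most $6/\sqrt N$.*

*(ii) For all powers of two $1\le c\le d$, there is a $d$-regular graph with codegree at most $c$ on $2d^2/c$ vertices.*

*(iii) Fix $k\ge2$, let $d$ be large, and let $1\le r\le d/2$. There is a $(k,b,rb)$-sparse graph on $\lceil d^k/r\rceil$ vertices with minimum degree at least $d$, where $b=O_k(\ln^{k-1}d)$.*

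Copies of the graph in (ii) give $N=nc/(2d^2)$. For fixed $s$, Theorem 4 is therefore within a factor $O(\ln^2d\cdot\ln n/\ln N)$ of the best possible bound for these parameters. This factor is $O(\ln^2d)$ when $N\ge n^{\Omega(1)}$.

Copies of the graph in (iii), with $c=rb$, give $N\ge nc/(2bd^k)$. If $N\ge10$ and $\Lambda\le N/8$, every attack fails on at least half of the users in expectation. Hence the term $nc/d^k$ in Theorem 5 is optimal up to a factor $d^{o(1)}$ on this family.

## VII. Discussion, Limitations, and Future Work

**Discussion.** A network can be fully exposed even when almost no user is adjacent to a seed. This does not require the network to be random. Large degrees and small codegrees are enough.

**Limitations.** (i) The bounds use the maximum codegree, which hubs or tight clusters can make large. Theorem 3 may be applied after pruning such users, as long as the pruning ignores the seeds. (ii) Optimality is a worst-case statement, and particular networks may need fewer seeds. (iii) We do not claim that the dependence on $s$ is optimal. (iv) The constants are large, and we report no experiments.

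**Future Work.** It remains to remove the factor $\ln^2d$, to find the correct power of $s$, and to replace the maximum codegree by an average.

## VIII. Conclusion

For a fixed sampling rate, and under the degree and codegree assumptions of Theorem 4, the worst-case number of random seeds needed for perfect de-anonymization is $nc/d^2$ up to logarithmic factors. A polynomial-time attack attains this bound without any model of the underlying network.

## Appendix

We use the following Chernoff bounds [22] for a sum $X$ of independent indicators with mean $\mu$:

- $\Pr(|X-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta\le1$;
- $\Pr(X\le\mu/2)\le e^{-\mu/8}$;
- $\Pr(X\ge2m)\le e^{-m/3}$ for $m\ge\mu$;
- $\Pr(X\ge m)\le2^{-m}$ for $m\ge6\mu$.

***Proof of Lemma 1:*** Since $\omega(x)|N^a_x|\le1/\rho$, the walks of length $\ell$ from any vertex of $G^a$ have total weight at most $\rho^{-\ell}$.

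(i) For $\ell\le h$, consider pairs $(P,Q)$ of NB walks of length $\ell$ with a common last vertex, where $P$ starts at $x$ in $G^a$ and $Q$ starts at $y$ in $G^u$. Let $E_\ell$ be the sum of the weight of $P$ over all such pairs. Then $E_0=0$ and $E_h=\psi(x,y)$.

If $P$ and $Q$ have the same penultimate vertex, deleting their common last step leaves a pair counted by $E_{\ell-1}$. These pairs contribute at most $E_{\ell-1}/\rho$.

For the other pairs, fix the first $\ell-1$ steps of $P$, ending at $v$. Appending $v$ to $Q$ gives an NB walk of length $\ell+1\le k$ from $y$ to $v$ in $G^a\cup G^u$, and this walk determines the pair. There are at most $c$ such walks, and the last step of $P$ has weight at most $1/d$. Hence
$$E_\ell\le \frac{E_{\ell-1}}\rho+\frac{c}{\rho^{\ell-1}d}.$$
By induction $E_\ell\le\ell c/(\rho^{\ell-1}d)$, so $E_h\le\beta$.

(ii) The sum $\sum_{y\in N^u_p}W(y,w\,|\,p)$ counts NB walks of length $k$ from $p$ to $w$, so it is at most $c$. Also $\sum_wF(x,w)\le\rho^{-h}$.

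(iii) We have $W(x,w)\le b$, so $\psi(x,x)\le b\rho^{-h}$. Also $\omega(x)|N^a_x|\le1/\rho\le b\rho^{-h}$. □

Fix a core $H$. A *random leg* from $x\in H$ is an NB walk of length $h$ in $H$ whose steps are uniform among the permitted neighbors. One prescribed neighbor may be forbidden at the first step. A step from $v$ has at least $\deg_H(v)-1$ choices, so each choice has probability at most $\omega(v)\le1/d$.

**Lemma 2.** *Two independent random legs from $x$ and $y$ end at the same vertex with probability at most $b/d^h$. If $x\ne y$, this probability is also at most $\beta/d^h$.*

*Proof.* The first leg ends at $w$ with probability at most $F(x,w)$. The second ends at $w$ with probability at most $W(y,w)/d^h\le b/d^h$. This gives the first bound, and it also gives the bound $\psi(x,y)/d^h$. Now apply Lemma 1(i). □

***Proof of Theorem 1:*** For $x\ne y$ the score has mean $\psi(x,y)\le1/20$, and Markov's inequality applies.

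Let $x$ lie in a core, and let $\pi$ be the law of the end of a random leg from $x$. We have $\pi(w)\le F(x,w)$, and $W(x,w)\ge1$ whenever $\pi(w)>0$. So the score of $(x,x)$ is at least $q_1^{-1}\sum_{w\in S_1}\pi(w)$. This variable has mean $1$. By Lemma 2, its variance is at most $\sum_w\pi(w)^2/q_1\le1/50$. By Chebyshev's inequality, it is below $1/2$ with probability at most $4/50$. □

***Proof of Theorem 2:***

*Step 1: the parameters.* From $Kz\le1$ we get $\ln(1/z)\ge\lambda$. Hence $t\le2\ln(1/z)/\lambda$, and so $J\le J^*$. From $z\ge\beta\ge1/D$ we get $\gamma\ge1$. Hence all $j_i\ge1$ and $t\le J$. The definitions of $J$ and $t$ give
$$D\le z^{-\gamma}\le Dz^{-1/t}\le De^\lambda .$$
Let $\phi_i\in[0,1)$ be the fractional part of $\gamma i$. Then $\phi_0=\phi_t=0$ and $j_i=\gamma+\phi_{i-1}-\phi_i$. With $\tau=1/200$, it follows that
$$D\beta^{j_i}=\kappa^{-j_i}Dz^{j_i}\le\kappa^{-1}z^{\phi_{i-1}-\phi_i},\tag{3}$$
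$$\frac1d\Big(\frac2{Kz}\Big)^{j_i}\le\frac{2De^\lambda}{Kd}\,z^{\phi_i-\phi_{i-1}}=\tau z^{\phi_i-\phi_{i-1}},\tag{4}$$
$$\beta z^{-\phi_{i}}\le\beta/z=\kappa^{-1}.\tag{5}$$

*Step 2: false pairs.* The sets $S_{i,m}$ are independent, and $Y_i$ depends only on the sets of levels greater than $i$. Taking expectations in (1),
$$\mathbb EY_{i-1}(x,y)=\omega(x)\sum_{x'\in N^a_x}\sum_{y'\in N^u_y}\psi(x',y'\,|\,y)^{j_i}\,\mathbb EY_i(x',y').$$
We bound the total coefficient of two kinds of terms.

- *Terms with $x'\ne y'$.* Apply Lemma 1(i) to $j_i-1$ of the factors and Lemma 1(ii) to the remaining one. The total coefficient is at most $\rho^{-1}\cdot c\rho^{-h}\beta^{j_i-1}=(D/h)\beta^{j_i}\le D\beta^{j_i}$.
- *Terms with $x'=y'$.* By (A2), the total coefficient is at most $\omega(x)|N^a_x\cap N^u_y|\,\eta^{j_i}$. If $x=y$, this is at most $\eta^{1+j_i}$. If $x\ne y$, it is at most $(c/d)\eta^{j_i}\le\beta\eta^{1+j_i}$.

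Let $e_i=\sum_{l>i}(1+j_l)$, and set
$$f_i=\eta^{-e_i}\max_x\mathbb EY_i(x,x),\qquad g_i=\eta^{-e_i}z^{-\phi_i}\max_{x\ne y}\mathbb EY_i(x,y).$$
Using $\eta\ge1$, (3) and (5), we obtain
$$f_{i-1}\le f_i+\frac{g_i}\kappa,\qquad g_{i-1}\le\beta z^{-\phi_{i-1}}f_i+\frac{g_i}\kappa\le\frac{f_i+g_i}\kappa .$$
We have $f_t=g_t=1$ and $\kappa\ge200t$. Therefore $\max\{f_i,g_i\}\le(1+1/\kappa)^{t-i}\le e$ for all $i$, and $g_0\le2e/\kappa$. Since $e_0=t+J\le2J^*$ and $\phi_0=0$, every pair $x\ne y$ satisfies
$$\mathbb EY_0(x,y)\le 2e\,\eta^{2J^*}/\kappa\le1/20 .$$
Markov's inequality gives the first half of the separating property.

*Step 3: true pairs.* Let $x$ lie in a core $H$. Generate a random comb as follows. The spine $x=x_0,x_1,\dots,x_t$ is a simple random walk in $H$. Given the spine, attach $j_i$ independent random legs at each $x_i$, with the first step to $x_{i-1}$ forbidden. Let $w_{i,m}$ be the ends of these legs.

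Expand (1) for $Y_0(x,x)$, and keep only the terms in which the two combs coincide and lie in $H$. Every possible value of the random comb occurs among these terms. Its product of $\omega$-weights is at least its probability. All terms are nonnegative, so
$$Y_0(x,x)\ \ge\ Z^*:=\mathbb E_{\rm comb}\prod_{i,m}\frac{\mathbf 1\{w_{i,m}\in S_{i,m}\}}q .$$
Averaging over the sets gives $\mathbb EZ^*=1$. For two independent random combs, the second marked with primes,
$$\mathbb E(Z^*)^2\le\mathbb E\prod_{i,m}\Big(1+\frac{\mathbf 1\{w_{i,m}=w'_{i,m}\}}q\Big).$$
Given the two spines, the factors are independent. By Lemma 2, the conditional mean of a factor at level $i$ is at most
$$1+\frac1{Kz}\le\frac2{Kz}\quad\text{if }x_i=x'_i,\qquad\qquad 1+\frac1{K\kappa}\quad\text{if }x_i\ne x'_i .$$
Thus $\mathbb E(Z^*)^2\le\mathbb E\prod_iL_i$, where $L_i=(2/(Kz))^{j_i}$ if $x_i=x'_i$, and $L_i=\theta_i:=(1+1/(K\kappa))^{j_i}$ otherwise.

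The pair $(x_i,x'_i)$ is a Markov chain. It moves to an equal pair with probability at most $1/d$ from an equal pair. From an unequal pair, it does so with probability at most $c/d^2\le\beta/d$.

Consider the expectation of $\prod_{l>i}L_l$ for the chain started at a given pair at time $i$. Let $A_i$ be $z^{\phi_i}$ times its maximum over equal pairs. Let $B_i$ be its maximum over unequal pairs. Then $A_t=B_t=1$. By (4) and (5),
$$A_{i-1}\le\tau A_i+\theta_iB_i,\qquad B_{i-1}\le\beta z^{-\phi_{i-1}}\tau A_i+\theta_iB_i\le\frac\tau\kappa A_i+\theta_iB_i .$$
Define $\nu_t=1$ and $\nu_{i-1}=\theta_i(1+2\tau/\kappa)\nu_i$. Since $\theta_i\ge1$ and $1+2\tau\le2$, downward induction gives $A_i\le(1+2\tau)\nu_i$ and $B_i\le\nu_i$. The chain starts at an equal pair, $\phi_0=0$, and $t\le J\le\kappa/200$. Therefore
$$\mathbb E(Z^*)^2\le A_0\le1.01\exp\Big(\frac J{K\kappa}+\frac{2\tau t}\kappa\Big)\le1.02 .$$
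Chebyshev's inequality gives $\Pr(Z^*<1/2)\le0.08$. □

***Proof of Theorem 3:*** We have $J^*\le3\ln D$ and $\eta^{2J^*}\le\eta^2\exp(2\sqrt{\ln D\ln\eta})$. Hence $J^*Kz=O(\beta M)$. In both cases of Step 1 of the attack, the densities of the sets used in one round sum to at most
$$\bar q=50\,\frac b{d^h}\min\{1,J^*Kz\}.$$
For large $C$, the hypothesis gives $\Lambda\ge2Rn\bar q$. Since $\Lambda\le n$, we have $q_1\le1$ whenever the direct score is used.

Because $S$ is uniform, the injection in Step 2 is a uniformly random injection into $V$. We may regard it as the restriction of a uniform bijection from the dummy set to $V$, independent of the drawn sets. The images of the sets under this bijection are independent random sets of the required densities. So the attack either outputs nothing or agrees with an ideal attack that uses these images.

In the ideal attack, the rounds are independent, and each is separating by Theorem 1 or Theorem 2. By Hoeffding's inequality, the vote on a false pair, or on a true pair in a core, is wrong with probability at most $e^{-2R(0.4)^2}\le e^{-R/4}$. A positive score requires $x$ and $y$ to be within distance $k$ of a common seed. This proves (i).

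For (ii), it remains to bound the probability that the union in Step 2 is too large. Its size is binomial with mean at most $\Lambda/2$, so this probability is at most $e^{-\Lambda/6}$. A core vertex starts at least $d^k$ NB walks of length $k$, so $n\ge d^k/c$. Also $\min\{1,\beta M\}\ge\beta\ge c/d$. The hypothesis therefore gives $\Lambda\ge2R$, and $e^{-\Lambda/6}\le e^{-R/4}$.

The tables $F$ and $W$ are computed by dynamic programming over directed edges, and the scores by (1), which has $t\le3\ln D$ levels. The correspondence between the two graphs is used only on the seeds. □

***Proof of Theorem 4:*** Let $\delta=1/\ln d$. For large $C$ we have $\delta\le1/10$ and $\delta s^2d\ge1$. Since $\delta^2s^2d\ge C\ln n$, with probability at least $1-1/n$ every $x$ satisfies
$$|N^a_x|\in(1\pm\delta)\,s\deg_G(x),\qquad |N^a_x\cap N^u_x|\in(1\pm\delta)\,s^2\deg_G(x).$$
The number of common neighbors of two users in $G^a\cup G^u$ is binomial, with at most $c$ trials and mean at most $4s^2c$. So, with probability at least $1-1/n$, all these numbers are at most
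$$c_0=\min\{c,\ 24s^2c+5\ln n\}\le24c_s .$$

Fix a pair of graphs with these properties. Apply Theorem 3 with $k=2$, $b=1$, codegree bound $c_0$, degree parameter $d_0=s^2d/2$, and
$$\rho=(1-3\delta)s,\qquad\eta=1+10\delta,\qquad R=\lceil12\ln n\rceil .$$
We check the hypotheses.

- (A1) holds because $\beta=c_0/d_0\le48c/d+10\ln n/(s^2d)\le1/20$.
- For $k=2$, the two quantities in (A2) are equal. They are at most $\frac{1+\delta}{(1-3\delta)(1-\delta)}\le1+10\delta$.
- The whole graph $G^a\cap G^u$ is a core, because
$$|N^a_x\cap N^u_x|-1\ge(1-2\delta)s^2\deg_G(x)\ge\max\{d_0,\ \rho|N^a_x|\}.$$

Here $D=d_0/\rho^2\le2d$. So $\ln D\ln\eta=O(1)$ and $M=O(s^{-2}\ln^2d)$. Thus $\beta M=O(c_s\ln^2d/(s^4d))$, and (2) implies the seed hypothesis of Theorem 3. Each of the $n^2$ pairs is decided wrongly with probability at most $2n^{-3}$. The total failure probability is at most $4/n$. □

***Proof of Corollary 1:*** If $\Lambda_0\ge n$, examine all bijections. Otherwise, choose $\Lambda_0$ anonymized users uniformly at random. For each of the at most $n^{\Lambda_0}$ injective assignments of identities to them, run the attack of Theorem 4. Among the outputs that are bijections, return one with the least edge difference. With probability at least $1-4/n$, the correct assignment produces $\sigma_0$. In that case $\sigma_0$ is returned whenever it is the unique minimizer. □

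***Proof of Theorem 5:*** We first find a large core. Take $C$ large enough that $s^2d\ge16\max\{1,\ln(1/\epsilon)\}$. Let $f(x)=|N^a_x\cap N^u_x|$, and write $f(X)=\sum_{x\in X}f(x)$. Let $B$ be the set of users $x$ such that
$$\deg_G(x)<d,\quad\text{or}\quad f(x)<\tfrac12s^2\deg_G(x),\quad\text{or}\quad|N^a_x|>2s\deg_G(x).$$
Delete $B$ from $G^a\cap G^u$. Then repeatedly delete any $x$ whose current degree is below $f(x)/4$. Let $X$ be the set deleted in this second phase, and let $H$ be the remaining graph.

When $x\in X$ is deleted, fewer than $f(x)/4$ of its neighbors remain. Hence $X$ spans at most $f(X)/4$ edges. More than $3f(x)/4$ of the neighbors of $x$ were deleted before it. Summing over $X$ gives $\frac34f(X)\le\frac14f(X)+f(B)$. Since $f\ge s^2d/2$ on $X$, we conclude that
$$|X|\le 4f(B)/(s^2d).$$

Users of degree below $d$ contribute at most $\epsilon ns^2d$ to $\mathbb Ef(B)$. For any other user $x$, put $\mu=s^2\deg_G(x)\ge s^2d$. Then $\Pr(x\in B)\le2e^{-\mu/8}\le2\epsilon^2$ and $\mathbb Ef(x)^2\le2\mu^2$. By the Cauchy–Schwarz inequality,
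$$\mathbb E\big[f(x)\mathbf 1\{x\in B\}\big]\le2\mu e^{-\mu/16}\le2\epsilon s^2d ,$$
because $\mu e^{-\mu/16}$ is decreasing for $\mu\ge16$. Thus $\mathbb E|X|\le12\epsilon n$ and $\mathbb E|B|\le2\epsilon n$.

Condition on the graphs. Apply Theorem 3 with degree parameter $d_0=s^2d/16$ and
$$\rho=s/32,\qquad\eta=b\rho^{-h},\qquad R=\lceil4\ln(4\Delta^{2k}/\epsilon)\rceil .$$
Assumption (A1) holds because $G^a\cup G^u\subseteq G$ and $d\ge Cc$. Assumption (A2) holds by Lemma 1(iii). Every $x\in H$ satisfies
$$\deg_H(x)\ge f(x)/4\ge\max\{s^2d/8,\ s|N^a_x|/16\}=2/\omega(x)\ge1+1/\omega(x),$$
so $H$ is a core unless it is empty. Here $D=64d$, and the number of seeds required is
$$O_{k,s}\Big(R\,\frac{nc}{d^k}\,b^3(\ln D)^2\exp\big(4\sqrt{\ln D\ln\eta}\big)\Big).$$
We have $R=O_k(\ln(\Delta/\epsilon))$ and $\ln\eta=O_{k,s}(\ln(2b))$. Since $b\le d$, we also have $\ln b\le\sqrt{\ln d\ln(2b)}$. So the assumed bound on $\Lambda$ suffices for large $C$.

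At most $2\Delta^{2k}$ other users lie within distance $2k$ of a given user. Hence a user of $H$ fails to be de-anonymized with probability at most $(2+2\Delta^{2k})e^{-R/4}\le\epsilon$. Together with $B$ and $X$, this gives at most $15\epsilon n$ failures in expectation. □

***Proof of Theorem 6:*** (i) Let $n_0=n/N$, and let $m$ be the number of copies that contain no seed. A given copy has no seed with probability
$$\prod_{i=0}^{\Lambda-1}\Big(1-\frac{n_0}{n-i}\Big)\ge\Big(1-\frac2N\Big)^\Lambda\ge e^{-4\Lambda/N}.$$
Since $1-2x\le(1-x)^2$, these events have nonpositive pairwise covariances. So $\operatorname{Var}m\le\mathbb Em$.

Condition on $S$, and let $\pi$ be the hidden relabeling of $G^a$. Let $\alpha$ be the automorphism of $G$ induced by a uniformly random permutation of the seedless copies. Replacing $(G^a,\pi)$ by $(\alpha^{-1}(G^a),\pi\circ\alpha)$ changes neither the joint law nor the attacker's view. Hence each anonymized user in a seedless copy is identified with probability at most $1/m$. The expected number of failures is therefore at least $n_0(\mathbb Em-1)$, which is the first claim.

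If $\Lambda\le\frac18N\ln N$, then $\mathbb Em\ge\sqrt N$. By Chebyshev's inequality, $m\ge\sqrt N/2$ except with probability $4/\sqrt N$. In that case the attack is perfect with probability at most $2/\sqrt N$.

(ii) We use a standard additive variant of Füredi's construction [21]. Let $\mathbb F$ be the field with $d$ elements, and let $A$ be an additive subgroup of size $c$. Form a bipartite graph whose two sides are copies of $\mathbb F\times(\mathbb F/A)$. Join $(x,\xi)$ to $(x',\xi')$ when $\xi+\xi'=xx'+A$. The graph has $2d^2/c$ vertices and is $d$-regular.

A common neighbor of distinct vertices $(x_1,\xi_1)$ and $(x_2,\xi_2)$ on the same side is determined by an element $x'$ with $(x_1-x_2)x'\in\xi_1-\xi_2$. There are $c$ such elements if $x_1\ne x_2$, and none otherwise. Vertices on opposite sides have no common neighbor.

(iii) Take an ER graph on $n_0=\lceil d^k/r\rceil$ vertices with edge probability $p=2d/n_0\le1$. By the Chernoff bound, its minimum degree is at least $d$ with probability tending to $1$ as $d\to\infty$.

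Fix vertices $x,y$ and a length $1\le\ell\le k$. Let $X$ be the number of NB walks of length $\ell$ from $x$ to $y$, and let $m=\lceil\ln n_0\rceil$. Expand $\mathbb EX^m$ by choosing $m$ walks in turn. Call a vertex *old* if it is $x$, $y$, or a vertex of an earlier walk, and *new* otherwise. There are at most $mk+2$ old vertices.

Suppose that the next walk has $v$ distinct new vertices, where $0\le v\le\ell-1$. There are at most $(mk+k+2)^{k-1}n_0^v$ such walks. Each new vertex meets at least two distinct edges of the walk, because the walk is NB. If $v\ge1$, at least one of these edges has an old end. So the walk uses at least $v+1$ edges that no earlier walk used, and
$$n_0^vp^{v+1}\le(2d)^\ell/n_0\le2^krd^{\ell-k}.$$
It follows that $\mathbb EX^m\le\mu_\ell^m$, where
$$\mu_\ell=k\,2^k(mk+k+2)^{k-1}\max\{1,\ rd^{\ell-k}\}.$$
Hence $\Pr(X\ge e^3\mu_\ell)\le n_0^{-3}$. The maximum above equals $1$ for $\ell<k$ and equals $r$ for $\ell=k$. A union bound over $x$, $y$ and $\ell$ shows that, with probability tending to $1$, the graph is $(k,b,rb)$-sparse with $b=e^3\mu_1=O_k(\ln^{k-1}d)$. □
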